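# The width of a Deep Kronecker Network for images with curved edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Kronecker Network models the coefficient of an image regression as a sum of $R$ Kronecker products of many small factors. It is intended for piecewise smooth coefficients, but the width $R$ that such coefficients require has not been determined. We show that the deepest network approximates every piecewise smooth $d$-dimensional image with a curved edge with squared error $R^{-2/d+o(1)}$, and no better. The lower bound holds for each individual image, including the indicator of a ball. The network therefore has the same exponent as wavelets for planar images and a strictly better one for volumes. For discs and balls, we further show that no larger filter size improves the exponent per parameter. In particular, an $N\times N$ digital disc has Kronecker rank $N^{1-1/L+o(1)}$ with $L$ equal factors. Finally, under a Gaussian design, least squares with the best width has squared error $n^{-2/(d+2)+o(1)}$.

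## 1. Introduction

In scalar-on-image regression, the voxels usually far outnumber the subjects, so the coefficient image must be given some structure. The regions of interest, such as a lesion or the hippocampus, typically have curved boundaries.

Feng and Yang (2024) proposed Deep Kronecker Network (DKN) for this setting, extending the tensor regression of Zhou et al. (2013). They motivate it by piecewise smoothness, test it on discs, and recommend the deepest available architecture. Their convergence theory assumes that the coefficient is exactly a Kronecker product. This leaves a basic question: how wide must the network be to fit a disc or a ball?

In numerical analysis, the deepest network is a multivariate form of the quantized canonical format. Khoromskij (2011) observed that exponentials have rank one in this format, and Khoromskij et al. (2017) studied it numerically for smooth univariate functions. Ali and Nouy (2021) showed that the related tensor train format nearly reproduces the rates of spline approximation. Each Haar wavelet is a single Kronecker product, so DKN inherits the squared error $R^{-1/(d-1)}$ of $R$-term wavelet approximation for images with $C^2$ edges. Shearlets attain $R^{-2/(d-1)}$, up to logarithms, for piecewise $C^2$ images with $d=2,3$ (Kutyniok et al., 2011). These results do not locate the rate of DKN.

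Lower bounds on tensor rank are commonly obtained by unfolding a tensor into a matrix. Cohen et al. (2016) used interleaved unfoldings for networks with generic weights. Ashtari et al. (2026) used unfoldings to bound the error of decompositions along the coordinate axes, and studied oblique edges in that format. We know of no sharp lower bound for a decomposition across many scales of a fixed curved shape. Counting parameters cannot supply one, since a ball has only $d+1$ of them.

In this paper, we determine i) the approximation exponent of the deepest network in every dimension, ii) the best exponent per parameter over filter sizes for discs and balls, and iii) the estimation exponent of least squares. The upper bound uses localized waves with the scaling of the wave atoms of Demanet and Ying (2007). The main contribution is the lower bound, which combines the curvature of the edge with the arithmetic of its normal direction. All proofs are in the Supplementary Material.

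## 2. Deep Kronecker Network and piecewise smooth coefficients

Let $d\ge2$, let $b\ge 2$ be a power of two, and let $N=b^L$. We identify an array of side $N$ with a function on $[0,1)^d$ that is constant on pixels. Write $x_{[l]}\in\{0,\ldots,b-1\}^d$ for the $l$th base-$b$ digit of $x$.

**Definition 1.** A Deep Kronecker Network of width $R$, depth $L$ and filter side $b$ is a function
$$
g(x)=\sum_{r=1}^R\prod_{l=1}^L\mathcal B_l^r(x_{[l]}),\qquad \mathcal B_l^r\in\mathbb R^{b\times\cdots\times b}.
$$
As an array, $g=\sum_r\mathcal B^r_1\otimes\cdots\otimes\mathcal B^r_L$. The least width that represents an array is its Kronecker rank.

The factors are numbered here from coarse to fine. The deepest network has $b=2$. Let $\mathcal K_b(R)$ be the set of networks of width $R$ and any depth, and define
$$
E_b(f,R)=\inf_{g\in\mathcal K_b(R)}\|f-g\|^2,
$$
where $\|\cdot\|$ is the $L^2$ norm. The weights are unrestricted.

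**Condition 1** (Piecewise smoothness). We have $f=f_0+f_11_\Omega$, where $f_0,f_1$ are Lipschitz and $\Omega$ is a $C^2$ domain with closure in $(0,1)^d$.

**Condition 2** (Curved edge). At some point of $\partial\Omega$, both $f_1$ and the Gaussian curvature are nonzero.

The curvature is nonzero at a boundary point farthest from the origin. Hence Condition 2 holds automatically if $f_1$ has no zero on $\partial\Omega$, and in particular if $f=1_\Omega$.

## 3. DKN in Fourier form

A few Kronecker products can represent a wave of any direction and frequency on a dyadic cube.

**Lemma 1.** *Let $I$ be a dyadic cube of side at least $2^{-L}$, and let $x^{(L)}=\sum_{l\le L}2^{-l}x_{[l]}$. For all $\xi\in\mathbb R^d$ and $\vartheta\in\mathbb R$, the function $1_I(x)\cos(\xi\cdot x^{(L)}+\vartheta)$ belongs to $\mathcal K_2(L+1)$.*

This is a variant of known separation formulas (Mohlenkamp and Monzón, 2005; Khoromskij, 2011). It yields the following bound.

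**Theorem 1.** *Under Condition 1, there is a constant $C=C(f)$ such that, for all $R\ge2$,*
$$
E_2(f,R)\le C\,(R^{-1}\log R)^{2/d}.
$$

**Remark 1.** For volumes such as MRI scans, the exponent is $2/3$, against $1/2$ for wavelets. The gain comes from oscillating factors, which resolve an oblique edge without subdividing it.

## 4. Theoretical analysis

We now show that no image with a curved edge has a better exponent.

**Theorem 2.** *Under Conditions 1 and 2, there is a constant $C=C(f)$ such that, for all $R\ge2$,*
$$
E_2(f,R)\ge R^{-2/d}\exp\{-C(\log R)^{1/2}\}.
$$
*Consequently, $E_2(f,R)=R^{-2/d+o(1)}$.*

**Remark 2.** Squared error $\eta$ thus requires width $\eta^{-d/2+o(1)}$. Further smoothness, symmetry or a favourable position on the grid cannot change the exponent.

**Remark 3.** The proof unfolds the image with alternate groups of scales as rows and columns. It then finds many localized waves along the edge, any two of which are distinguished by the rows alone and by the columns alone. Suppose two waves agreed on one side, near a normal that is badly approximable by rational directions. Their transverse frequency difference would lie in certain ranges of scales, while their distance would avoid those same ranges. Curvature makes the two lengths comparable, which is a contradiction.

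## 5. Network structure: filter size and width

Larger filters cost more parameters per term but may need fewer terms. The next result is uniform in the filter size.

**Theorem 3.** *Assume Conditions 1 and 2. There is a constant $C=C(f)$ such that the following hold for all $b$ and all $R\ge1$.*

*(i) If $d=2$, then $E_b(f,R)\ge (Rb)^{-1}\exp[-C\{\log(Rb)\}^{1/2}]$.*

*(ii) If $d=3$ and $\Omega$ is a ball, then $E_b(f,R)\ge (Rb^3)^{-2/3}\exp[-C\{\log(Rb^3)\}^{1/2}]$.*

**Corollary 1.** *Fix a disc with closure in $(0,1)^2$, and sample its indicator at the pixel centres of an $N\times N$ grid, where $N=b^L$. The Kronecker rank $R$ of this matrix satisfies, uniformly in $b$ and $L$,*
$$
N^{1-1/L}\exp\{-C(\log N)^{1/2}\}\le R\le CN^{1-1/L}.
$$

**Remark 4.** A network has $W=RLb^d$ weights. In both cases of Theorem 3, its squared error is at least $W^{-2/d-o(1)}$ whatever $b$ is. The construction in Theorem 1 has $L=O(\log R)$ and attains this exponent. In the plane, filters of side $b$ lose a further factor $b$. This supports Feng and Yang's preference for the deepest network.

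**Remark 5.** The coarse-versus-fine unfoldings of tensor trains and two-factor decompositions cannot give Corollary 1 for $L>3$. With blocks of side $s$, they have rank $O\{\min(N/s,s^2)\}=O(N^{2/3})$.

## 6. The regression analysis

Let $N=2^L$, and let $\mathcal C$ be $N^{-d/2}$ times the array of pixel averages of $f$. Suppose that
$$
y_i=\langle\mathcal X_i,\mathcal C\rangle+\epsilon_i\qquad(i=1,\ldots,n),
$$
where the entries of the $\mathcal X_i$ are $\mathcal N(0,1)$, the $\epsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed, and all are independent. Among networks with $b=2$, depth $L$ and width $R$, let $\widehat{\mathcal C}_R$ be any one whose residual sum of squares is within $1$ of the infimum.

**Theorem 4.** *Assume Conditions 1 and 2, and let $n^a\le N\le n^{a'}$ for fixed $a'>a>2/(d+2)$. With probability tending to one,*
$$
\begin{aligned}
\|\widehat{\mathcal C}_R-\mathcal C\|_F^2&\le Cn^{-2/(d+2)}\log^2n &&\text{for }R=\lceil n^{d/(d+2)}\rceil,\\
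\|\widehat{\mathcal C}_R-\mathcal C\|_F^2&\ge n^{-2/(d+2)}\exp\{-C(\log n)^{1/2}\}&&\text{for all }R\le n/\log^3n.
\end{aligned}
$$

**Remark 6.** The lower bound is simultaneous in $R$, so it covers selection by BIC or cross-validation within this range. The exponent is $1/2$ in the plane and $2/5$ for volumes.

**Remark 7.** Theorem 4 concerns global least squares and does not assert that alternating minimization finds it. We have not determined whether the subpolynomial factors are necessary, or whether Theorem 3(ii) extends to all domains.

# Supplementary material

Section S1 sets up the unfoldings. Section S2 proves the lemmas and then the theorems.

## S1. Notation

Write $e(t)=\exp(2\pi\mathrm it)$. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $f$, and in Theorem 4 also on $\sigma,a,a'$. Floors and residues of vectors are taken coordinatewise.

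**Haar array.** Let $D$ be a large power of two. Let $\psi=1$ on $[0,1/2)$ and $\psi=-1$ on $[1/2,1)$. Define
$$
(\mathcal Tg)(p)=\int_{[0,1)^d}g\{(p+t)/D\}\,\psi(t_d)\,dt,\qquad p\in\{0,\ldots,D-1\}^d,
$$
and put $F=\mathcal Tf$. Then $F=O(1)$ on the $O(D^{d-1})$ pixels meeting $\partial\Omega$, and $F=O(1/D)$ elsewhere. This and the Cauchy–Schwarz inequality give
$$
\|F\|_F^2\lesssim D^{d-1},\qquad \|F-\mathcal Tg\|_F^2\le D^d\|f-g\|^2.\tag{S1}
$$

**Splits.** A *split* assigns each binary place of $p$ to side $0$ or side $1$, in the same way for all coordinates. It turns an array into a matrix, with rows and columns indexed by the digits on the two sides. The split is *admissible* if the places within one base-$b$ digit of $p/D$ lie on the same side. For $b=2$, every split is admissible.

Applying $\mathcal T$ to a Kronecker product gives a product of functions, each depending on the places within one base-$b$ digit. Hence, for an admissible split,
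$$
\operatorname{rank}(\mathcal Tg)\le R\qquad(g\in\mathcal K_b(R)).\tag{S2}
$$

**Atoms.** When $D=H^2$, write $p=Hz+y$ with $z,y\in\{0,\ldots,H-1\}^d$. The *window* $z$ is the cube $(z+[0,1]^d)/H$. For $\omega\in\mathbb R^d$, the *atom* $\varphi_{z,\omega}$ is the unit-norm array that equals $H^{-d/2}e(\omega\cdot y/H)$ at $Hz+y$ and vanishes in the other windows.

**Signatures.** We describe a split by blocks of consecutive places, each lying on one side. For powers of two $P<P'$ and $Q<Q'$, the $z$-block $(P,P')$ carries the digit $\lfloor z/P\rfloor\bmod P'/P$. The $y$-block $(Q,Q')$ carries the digit $\lfloor yQ'/H\rfloor\bmod Q'/Q$, which has weight $1/Q'$ in the expansion of $y/H$. The *signature* of $\varphi_{z,\omega}$ on side $s$ is the list of the residues
$$
\lfloor z/P\rfloor\bmod P'/P,\qquad \lfloor\omega/Q\rfloor\bmod Q'/Q
$$
over the $z$-blocks and $y$-blocks on that side.

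## S2. Proofs

### S2.1. Proof of lemmas

**Proof of Lemma 1.** The function is the real part of a product $\prod_{l\le L}\{A_l(x_{[l]})+\mathrm iA_l'(x_{[l]})\}$ with $A_l,A'_l$ real. The polynomial $t\mapsto\prod_l(A_l+tA_l')$ has degree at most $L$. By Lagrange interpolation, its value at $\mathrm i$ is a linear combination of its values at $0,\ldots,L$, with coefficients independent of $x$. Take real parts. $\square$

The next lemma is classical; see Cassels (1957, Chapter V).

**Lemma S1.** *There is a dense set of unit vectors $\nu$, with no zero coordinate, such that for some $c=c(\nu)>0$ and all $v\in\mathbb Z^d\setminus\{0\}$,*
$$
|v\cdot\nu|\ge c|v|^{-(d-1)},\qquad \operatorname{dist}(v,\mathbb R\nu)\ge c|v|^{-1/(d-1)}.\tag{S3}
$$

**Proof.** Let $\alpha=2^{1/d}$, and take $\nu$ proportional to $(r_j\alpha^j)_{0\le j<d}$ with nonzero integers $r_j$. These directions are dense. The algebraic integer $\sum_jv_jr_j\alpha^j$ is nonzero, so its norm has modulus at least one. Its conjugates are $O(|v|)$, which gives the first inequality.

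The numbers $\beta_k(v)=\sum_jv_jr_j^{-1}\{\alpha e(k/d)\}^{-j}$, $0\le k<d$, are the conjugates of a nonzero algebraic number with bounded denominator. Thus $\prod_k|\beta_k(v)|\ge c$. For $k\ne0$, the linear form $\beta_k$ vanishes at $\nu$. Hence $c\le C|v|\operatorname{dist}(v,\mathbb R\nu)^{d-1}$. $\square$

Assume Conditions 1 and 2, and let $\nu(x)$ be the outward normal to $\partial\Omega$. Where the curvature is nonzero, $x\mapsto\nu(x)$ is a local diffeomorphism. We may therefore fix a point $x^\circ$ as in Condition 2 whose normal $\nu$ is as in Lemma S1.

Near $x^\circ$, the boundary is a graph $x_d=\gamma(x')$. Replacing $(f_0,f_1)$ by $(f_0+f_1,-f_1)$ if needed, we have $f=f_0+f_11\{x_d<\gamma(x')\}$ there. We work in a fixed neighbourhood on which
$$
|f_1|\asymp1,\quad|\partial_1\gamma|\asymp1,\quad|\nu(x)-\nu(\tilde x)|\asymp|x-\tilde x|,\quad|\nu(x)-\nu|\le1/10.
$$

**Lemma S2.** *There are constants $\delta_0>0$ and $0<c_0\le1/8$ with the following property. For $C/H\le\delta\le\delta_0$, there are $\asymp(\delta H)^{d-1}$ windows $z$, each containing a point $x_z\in\partial\Omega$ with $|x_z-x^\circ|\lesssim\delta$, such that*
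$$
|\langle F,\varphi_{z,\omega}\rangle|\gtrsim H^{d/2-1}\qquad\text{for }\omega=\ell\nu(x_z),\quad \ell\in\mathbb Z\cap[c_0H,2c_0H].
$$

We call these $\asymp\delta^{d-1}H^d$ atoms *edge atoms*, and index them by $(z,\ell)$.

**Proof.** Near $x^\circ$, let $F^\circ=\mathcal T1\{x_d<\gamma(x')\}$. Since $\int_0^s\psi=\min(s,1-s)$ for $0\le s\le1$, this array is nonnegative and is supported on the pixels meeting the graph. Its sum along a vertical column of pixels is the average of $\operatorname{dist}\{D\gamma(x'),\mathbb Z\}$ over the base of the column. This average is $\gtrsim1$, because $|\partial_1\gamma|\asymp1$.

A vertical column of windows meets the graph in $O(1)$ windows. So each such column passing within $\delta$ of $x^\circ$ has a window $z$ on which $\sum F^\circ\gtrsim H^{d-1}$. Choose one, together with a point $x_z$ of the graph in it.

In this window, $F-f_1(x_z)F^\circ$ is $O(1/H)$ on the $O(H^{d-1})$ pixels meeting the graph, and $O(H^{-2})$ on the others. Its absolute sum is therefore $O(H^{d-2})$. By Taylor's theorem, $\nu(x_z)\cdot(p-Dx_z)=O(1)$ on the support of $F^\circ$ in the window. For small $c_0$, the values $e(\omega\cdot y/H)$ on this support lie in an arc of length $\pi/2$. Hence $|\langle F,\varphi_{z,\omega}\rangle|\ge H^{-d/2}(cH^{d-1}-CH^{d-2})$. $\square$

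**Lemma S3.** *Take an admissible split with $J$ blocks and a set of $\theta H^d$ edge atoms. Suppose each signature on side $s$ belongs to at most $M_s$ of these atoms. Then every $g\in\mathcal K_b(R)$ satisfies*
$$
\|f-g\|^2\ge c\,\theta H^{-2}\qquad\text{or}\qquad R\ge\frac{\theta^2H^d}{C^JM_0M_1}.
$$

**Proof.** Each atom is a tensor product of unit vectors, one for each side. Let $U_s$ be the matrix whose columns are the vectors for side $s$. We claim that
$$
\|U_s\|_{\rm op}\le\exp(2\pi dJ)\,M_s^{1/2}.\tag{S4}
$$
By dividing the columns into $M_s$ groups, it suffices to treat $M_s=1$.

On a $z$-block, an atom is a coordinate vector. On a $y$-block $(Q,Q')$, put $m=Q'/Q$ and $\omega/Q=k+t$, where $k\in\mathbb Z^d$ and $t\in[0,1)^d$. As a function of the digit $\eta$, the atom's factor is $m^{-d/2}e(k\cdot\eta/m)\,e(t\cdot\eta/m)$. If every $t$ is replaced by zero, the columns are orthonormal, since their signatures differ.

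Following Duffin and Eachus (1942), expand each of the at most $dJ$ scalar factors $e(t_i\eta_i/m)$ in its power series. The term of order $j$ multiplies the columns by $t_i^j$ and the rows by $(\eta_i/m)^j$, and neither operation increases the operator norm. The moduli of the series coefficients sum to $\exp(2\pi)$. This proves (S4).

Apply the same argument with $z$ and $y$ as single blocks on one side. Each signature $(z,\lfloor\omega\rfloor\bmod H)$ then occurs $O(1)$ times. So, summing over our atoms, $\sum_\varphi|\langle A,\varphi\rangle|^2\lesssim\|A\|_F^2$ for every array $A$.

Let $G=\mathcal Tg$. By (S2), its singular values sum to at most $R^{1/2}\|G\|_F$. Lemma S2, the singular value decomposition of $G$ and the Cauchy–Schwarz inequality give
$$
c\,\theta H^{3d/2-1}\le\sum_\varphi|\langle F,\varphi\rangle|\le\|U_0\|_{\rm op}\|U_1\|_{\rm op}R^{1/2}\|G\|_F+C(\theta H^d)^{1/2}\|F-G\|_F.
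$$
If the last term is at least half of the left side, (S1) gives the first alternative. Otherwise $\|G\|_F\le\|F\|_F+\|F-G\|_F\lesssim H^{d-1}$, and (S4) gives the second. $\square$

The next lemma is the central step.

**Lemma S4.** *Let $k$ be a large integer, and put $\mu=2^k$, $m=\mu^{d-1}$ and $H=m^k$. There are a split with at most $2k+1$ blocks and a set of at least $\exp(-Ck)H^d$ edge atoms for which $M_0=M_1=1$.*

**Proof.** Put
$$
Q_i=m^i,\qquad P_i=\mu^{d-2}m^i=Q_{i+1}/\mu .
$$
For $0\le i<k$, place the $y$-block $(Q_i,Q_{i+1})$ and the $z$-block $(P_i,\min(P_{i+1},H))$ on side $i\bmod2$. If $P_0>1$, place the $z$-block $(1,P_0)$ on side $0$.

Take the edge atoms with $\delta=m^{-2}$. Let $T\ge 4$ be a large integer depending only on $f$, and divide $[0,1)^d$ into half-open cells of side $1/T$. The *type* of an atom records the residues of $z$ and $\ell$ modulo $m^2$. It also records the cells containing the fractional parts of $z/P_i$ and $\omega/Q_i$, for $0\le i\le k$. There are at most $m^{2d+2}T^{2d(k+1)}$ types, so some type contains at least $\exp(-Ck)H^d$ atoms.

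We show that two distinct atoms $(z,\ell)$ and $(\tilde z,\tilde\ell)$ of one type have different signatures on each side. In the rest of the proof, constants do not depend on $T$.

*Step 1: geometry.* Put $u=z-\tilde z$ and $w=\omega-\tilde\omega$. Either $u=0$ and $|\ell-\tilde\ell|\ge m^2$, or $|u|\ge m^2$ and $u=H(x_z-x_{\tilde z})+O(1)$. The distance from $w$ to the line $\mathbb R\nu(x_{\tilde z})$ is $\ell$ times the sine of the angle between the two normals, and is therefore $\asymp|u|$. All normals in the patch are within $O(m^{-2})$ of $\nu$. It follows that
$$
|u\cdot\nu|\lesssim m^{-2}|u|,\qquad |u|+m^2\lesssim|w|,\qquad\operatorname{dist}(w,\mathbb R\nu)\lesssim|u|+m^{-2}|w|.\tag{S5}
$$

*Step 2: choice of a block.* Suppose the signatures agree on side $s$. We have $|w|\le H/2$, and the fractional parts of $\omega/H$ and $\tilde\omega/H$ share a cell. Hence $|w|_\infty<Q_k/T$. By (S5), $|w|_\infty>Q_1/T$ for large $k$. So there is an index $i\equiv s\pmod2$ with $0\le i<k$ and
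$$
Q_i/T<|w|_\infty\le Q_{i+2}/T.\tag{S6}
$$
Equality of the signatures and of the types gives $v,v'\in\mathbb Z^d$ such that
$$
|w-Q_{i+1}v|_\infty<Q_i/T,\qquad|u-P_{i+1}v'|_\infty<P_i/T.\tag{S7}
$$

*Step 3: frequencies.* By (S6) and (S7), $v\ne0$ and $|v|\lesssim m/T$. The second inequality in (S3) gives
$$
\operatorname{dist}(w,\mathbb R\nu)\ge cQ_{i+1}(T/m)^{1/(d-1)}-CQ_i/T=cT^{1/(d-1)}P_i-CQ_i/T.
$$
Also $m^{-2}|w|\lesssim Q_i/T$ and $Q_i\le P_i$. For large $T$, (S5) and (S6) now yield
$$
P_i<|u|\lesssim Q_{i+2}/T=\mu P_{i+1}/T.\tag{S8}
$$

*Step 4: positions.* By (S7) and (S8), $v'\ne0$ and $|v'|\lesssim\mu/T$. The first inequality in (S3) gives
$$
|u\cdot\nu|\ge cP_{i+1}(T/\mu)^{d-1}-CP_i/T=(cT^{d-1}-C/T)P_i.
$$
But (S5) and (S8) give $|u\cdot\nu|\lesssim m^{-2}\mu P_{i+1}/T\le P_i/T$. This is a contradiction for large $T$. $\square$

For Theorem 3 the blocks are dictated by the filters, so we count coincidences instead of excluding them.

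**Lemma S5.** *Let $1=P_0<\cdots<P_I$ be powers of two. Suppose all ratios $P_{i+1}/P_i$ equal $m$, except that the first and last may be smaller, and let the blocks $(P_i,P_{i+1})$ alternate sides. Let $\mathcal U_s$ be the set of integers $u$ with $\operatorname{dist}(u,P_{i+1}\mathbb Z)<P_i$ for every block on side $s$.*

*Then there are $a_0,a_1\ge1$ with $a_0a_1\le m^{1/2}$ such that any interval of length $r$, where $1\le r\lesssim P_I$, contains at most $C^Ia_sr^{1/2}$ points of $\mathcal U_s$.*

Two integers with the same digits on side $s$ have their difference in $\mathcal U_s$.

**Proof.** It suffices to treat $r\le P_I$. Let $N_s(r)$ be the largest count in an interval of length $r$, and let $P_i\le r\le P_{i+1}$. If block $i$ is on side $s$, the points lie in at most three intervals of length $2P_i$, so $N_s(r)\le6N_s(P_i)$. Otherwise $N_s(r)\le2(r/P_i)N_s(P_i)$. Thus
$$
N_s(r)\le2\cdot6^IA_s(r),\qquad A_s(r)=\prod_{i\text{ not on side }s}\frac{\min(r,P_{i+1})}{\min(r,P_i)}.
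$$
Set $a_s=\max_{1\le r\le P_I}A_s(r)r^{-1/2}$. Since $A_0(r)A_1(r)=r$, the number $\log(a_0a_1)$ is the oscillation of $\log\{A_0(r)r^{-1/2}\}$. As a function of $\log r$, this quantity has alternating slopes $\pm1/2$ on intervals of length $\log m$, the two end intervals being possibly shorter. Its oscillation is at most $(\log m)/2$. $\square$

### S2.2. Proof of theorems

**Proof of Theorem 1.** Divide $[0,1)^d$ into cubes of small side $h=2^{-j}$. Replacing $f_0$ and $f_1$ by constants on each cube costs squared error $O(h^2)$.

There are $O(h^{1-d})$ cubes meeting $\partial\Omega$. In each, choose a boundary point $x_*$ and put $t=\nu(x_*)\cdot(x-x_*)$. Within the cube, $\Omega$ differs from $\{t<0\}$ on a set of volume $O(h^{d+1})$. Replace $1\{t<0\}$ by its Fourier sum of degree $1/h$ on the interval $|t|\le d^{1/2}h$. The squared error is $O(h^2)$ on this interval, and hence $O(h^{d+1})$ on the cube.

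We obtain a linear combination $\tilde f$ of $O(h^{-d})$ cosines restricted to cubes, with $\|f-\tilde f\|\lesssim h$. Let $\Pi$ denote averaging over pixels of side $h^2$. Condition 1 gives $\|f-\Pi f\|\lesssim h$, so $\|f-\Pi\tilde f\|\lesssim h$. Averaging turns each restricted cosine into a multiple of a function in Lemma 1 with $L=2j$. Thus $\Pi\tilde f$ has width at most $Cj2^{jd}$. Take the largest $j$ for which this is at most $R$. Bounded $R$ is covered by enlarging the constant. $\square$

**Proof of Theorem 2.** Let $H_k=2^{(d-1)k^2}$. By Lemmas S3 and S4, there are $k_0$ and $C_1$ such that, for $k\ge k_0$,
$$
R<H_k^d\exp(-C_1k)\quad\Longrightarrow\quad E_2(f,R)\ge H_k^{-2}\exp(-C_1k).
$$
Take the least $k\ge k_0$ satisfying the left inequality. Since $H_k/H_{k-1}\le\exp(Ck)$, minimality gives $H_k^d\le R\exp(Ck)$, and hence $k\lesssim(\log R)^{1/2}$. Substitution proves the theorem. $\square$

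**Proof of Theorem 3.** Let $m$ be the least power of $b$ with $m\ge\exp\{(\log D)^{1/2}\}$, so that $m\le b\exp\{(\log D)^{1/2}\}$. Starting from the coarsest place, form runs of $\log_2m$ places and assign them to alternate sides. This split is admissible and has $J\lesssim(\log D)^{1/2}$ blocks.

We use the following consequence of Markov's inequality. Suppose that among $K$ objects at most $KM_s/4$ ordered pairs agree on side $s$, for $s=0,1$. Then we can retain $K/2$ objects so that each agrees on side $s$ with at most $M_s$ objects.

*Part (i).* By the proof of Lemma S2, each of $\asymp D$ pixel columns near $x^\circ$ has a pixel $p$ meeting the graph with $|F(p)|\gtrsim1$. Select one per column. If two selected pixels have difference $p-\tilde p=u\ne0$, then $|u|\asymp|u_1|$ and
$$
D\big[\gamma\{(\tilde p_1+u_1)/D\}-\gamma(\tilde p_1/D)\big]=u_2+O(1).
$$
Since the curvature is nonzero, the left side is monotone in $\tilde p_1$, with derivative of modulus $\gtrsim|u|/D$. So there are $O(D/|u|)$ such pairs.

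Sum over $u\in\mathcal U_s^2$ in dyadic ranges of $|u|$. By Lemma S5, at most $C^Ja_s^2D\log D$ pairs share their digits on side $s$. We can thus retain $\asymp D$ pixels, with at most $M_0$ in a row and $M_1$ in a column of the unfolding, where $M_0M_1\le C^Jm\log^2D$.

The matrix with entries $\operatorname{sign}F(p)$ at these pixels, and zero elsewhere, has operator norm at most $(M_0M_1)^{1/2}$. Pairing it with $F$ and writing $G=\mathcal Tg$ for $g\in\mathcal K_b(R)$, we get
$$
D\lesssim(M_0M_1R)^{1/2}\|G\|_F+D^{1/2}\|F-G\|_F.
$$
As in Lemma S3, either $\|f-g\|^2\gtrsim1/D$ or $Rb\ge D\exp\{-C(\log D)^{1/2}\}$. Take the least sufficiently large $D$ for which the second alternative fails. Then $D\le Rb\exp[C\{\log(Rb)\}^{1/2}]$, which proves (i).

*Part (ii).* Let $\varrho$ be the radius of the ball and let $D=H^2$. Use the $\asymp H^3$ edge atoms with $\delta=\delta_0$. If a run contains places of both $z$ and $y$, cut it into two blocks on the same side. Lemma S5 gives $\mathcal U_s,a_s$ for the $z$-blocks and $\mathcal U'_s,a'_s$ for the $y$-blocks.

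For two atoms with the same signature on side $s$, put
$$
u=z-\tilde z\in\mathcal U_s^3,\qquad w=\lfloor\omega\rfloor-\lfloor\tilde\omega\rfloor\in(\mathcal U_s')^3,
$$
$$
\kappa=\frac{\ell+\tilde\ell}{2H\varrho},\qquad\lambda=\ell-\tilde\ell,\qquad\bar\nu=\frac{\nu(x_z)+\nu(x_{\tilde z})}2.
$$
On the sphere, $\nu(x_z)-\nu(x_{\tilde z})=\{u+O(1)\}/(H\varrho)$, and this vector is orthogonal to $\bar\nu$. Therefore
$$
w-\kappa u=\lambda\bar\nu+O(1),\qquad\bar\nu\cdot u=O(1).\tag{S9}
$$
Fix dyadic sizes $\rho\asymp1+|u|$ and $\tau\asymp1+|\lambda|$, both $O(H)$, and put $t=\rho+\tau/\rho$. We count the pairs in four stages.

1. By Lemma S5, there are at most $C^Ja_s^3\rho^{3/2}$ choices of $u$.

2. By (S9), $w$ lies in a cylinder with axis $\mathbb Ru$, radius $O(\tau)$ and height $O(t)$. If $u=0$, any axis serves. Relabel the coordinates so that the third coordinate of the axis direction is largest in modulus. If $t\le\tau$, choose $w_1,w_2$ first and then $w_3$; otherwise choose $w_3$ first. In either order, $w_1,w_2$ range over intervals of length $O(\tau)$, and $w_3$ over one of length $O(t)$. This gives at most $C^J(a'_s)^3\tau t^{1/2}$ choices of $w$.

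3. The number $\kappa$ lies in a bounded progression of step $\asymp1/H$, and (S9) gives $\kappa|u|^2=w\cdot u+O(\rho+\tau)$. Since $\rho\lesssim H$, there are $O[H\min\{1,(\rho+\tau)/\rho^2\}]$ choices of $\kappa$.

4. We have $|\bar\nu|\ge 9/10$ and $|\bar\nu|^2=1-|u|^2/(2H\varrho)^2+O(1/H)$. So (S9) leaves $O(1)$ values of $\lambda$, each of which determines $\ell$ and $\tilde\ell$. It then confines $\nu(x_z)=\bar\nu+u/(2H\varrho)+O(1/H)$ to a cap of radius $O(1/\tau)$. For large $\rho$, it also confines $\nu(x_z)$ to a slab of width $O(1/\rho)$ with normal $u$. This slab is transversal to the sphere, because $|\nu(x)\cdot u|\le|u|/2$ throughout the patch. Comparing areas leaves $O[H^2/\{\tau(\rho+\tau)\}]$ windows $z$, and $\tilde z=z-u$.

The product of these four bounds is at most
$$
C^J(a_sa_s')^3H^3\cdot\rho^{3/2}t^{1/2}\min\{(\rho+\tau)^{-1},\rho^{-2}\}.
$$
The expression after the dot is $O(1)$. Indeed, $t\le2\rho$ if $\tau\le\rho^2$, while otherwise $t\le2\tau/\rho$ and the expression is $O(\rho\tau^{-1/2})$.

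Summing over $\rho$ and $\tau$, we can retain half of the atoms with $M_0M_1\le C^Jm^3\log^4H$. Lemma S3 with $\theta\asymp1$ shows that either $\|f-g\|^2\gtrsim H^{-2}$ or $Rb^3\ge H^3\exp\{-C(\log H)^{1/2}\}$. Choosing $H$ as we chose $D$ in part (i) completes the proof. $\square$

**Proof of Corollary 1.** Write the digital disc as its mean plus the differences between its averages at levels $l$ and $l-1$, for $1\le l\le L$. The $l$th difference is supported on the $O(b^{l-1})$ cells of side $b^{1-l}$ that meet the circle. On each such cell it is one Kronecker product. Hence $R\lesssim N/b=N^{1-1/L}$.

The digital disc is within squared distance $O(1/N)$ of the indicator of the disc. Theorem 3(i), together with $Rb\lesssim N$, gives the lower bound. $\square$

**Proof of Theorem 4.** Let $X$ be the $n\times N^d$ design matrix, and treat arrays as vectors. Let $\mathcal S_R$ be the cone of arrays $A-t\mathcal C$, where $A$ has width $R$ and $t\in\mathbb R$. It is the image of a polynomial map of degree $L$ in $q=2^dRL+1$ variables.

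For $M\ge q$, any $M$ polynomials of degree at most $L$ in $q$ variables take at most $(8eLM/q)^q$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995). Apply this to the differences between the entries of the array and the multiples of $\eta=1/(nN^d)$ in $[-1,1]$. Two unit vectors with the same pattern differ by at most $\eta$ in each entry. So the unit vectors of $\mathcal S_R$ have an $\eta N^{d/2}$-net of size at most $\exp(CR\log^2n)$.

For a fixed unit vector $\Delta$, we have $|X\Delta|^2\sim\chi^2_n$, and $\epsilon\cdot X\Delta\sim\mathcal N(0,|\epsilon|^2)$ given $\epsilon$. Take a union bound over the nets. With probability tending to one, $|\epsilon|\lesssim n^{1/2}$ and $\|X\|_F\le2(nN^d)^{1/2}$, so moving to the nearest net point changes $X\Delta$ by at most $2n^{-1/2}$. Thus, with probability tending to one,
$$
|X\Delta|^2\asymp n\|\Delta\|_F^2,\qquad|\epsilon\cdot X\Delta|\lesssim(nR)^{1/2}(\log n)\|\Delta\|_F\tag{S10}
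$$
for all $R\le n/\log^3n$ and all $\Delta\in\mathcal S_R$.

Define
$$
V(A)=|y-XA|^2-|\epsilon|^2=|X(A-\mathcal C)|^2-2\epsilon\cdot X(A-\mathcal C),
$$
and let $r=\lceil n^{d/(d+2)}\rceil$. Averaging over pixels does not increase the width. So Theorem 1 gives an array $A_0$ of width $r$ such that $\Delta_0=A_0-\mathcal C$ satisfies $\|\Delta_0\|_F^2\lesssim(r/n)\log n$. By (S10),
$$
|X\Delta_0|^2+|\epsilon\cdot X\Delta_0|\lesssim r\log^2n.\tag{S11}
$$
The inequality $V(\widehat{\mathcal C}_r)\le V(A_0)+1$ and (S10) now give $\|\widehat{\mathcal C}_r-\mathcal C\|_F^2\lesssim(r/n)\log^2n$. This is the upper bound.

For the lower bound, first let $R\le r\log^3n$. Pixel averaging is an orthogonal projection, and it changes $f$ by $O(1/N)$ in squared norm. Hence
$$
\|\widehat{\mathcal C}_R-\mathcal C\|_F^2\ge E_2(f,R)-C/N.
$$
Theorem 2 and $a>2/(d+2)$ give the claim in this range.

Now let $r\log^3n<R\le n/\log^3n$. Let $\Pi_R$ project onto the span of the first $\lfloor R/2\rfloor$ columns of $X$; these exist because $N^d\ge n$. By chi-squared tail bounds, $|\Pi_R\epsilon|^2\gtrsim R$ for all these $R$, with probability tending to one.

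Choose $A_1$ supported on the corresponding pixels, with $XA_1=\Pi_R\epsilon$. A single pixel has width one, so $A_0+A_1$ has width at most $R$. By (S11),
$$
V(A_0+A_1)\le-\tfrac12|\Pi_R\epsilon|^2+3|X\Delta_0|^2-2\epsilon\cdot X\Delta_0\le-cR.
$$
Thus $V(\widehat{\mathcal C}_R)\le1-cR$, and (S10) gives $R\lesssim(nR)^{1/2}(\log n)\|\widehat{\mathcal C}_R-\mathcal C\|_F$. Therefore
$$
\|\widehat{\mathcal C}_R-\mathcal C\|_F^2\gtrsim \frac{R}{n\log^2n}\ge n^{-2/(d+2)}.\qquad\square
$$
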